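\documentclass{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Risk-Aware Adversarial Contextual Bandits:\\
Competing with Policies That Are Safe Only over Long Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial contextual bandits with $K$ arms, $N$ policies and $T$ rounds, where every pull carries a risk as well as a cost and the average risk should stay below a threshold. Sun, Dey and Kapoor (2016) obtained expected regret $O(\sqrt{KT\ln N})$ and expected violation of order $T^{3/4}$, against mixed policies that respect the threshold in every single round. We obtain the same regret, with violation $\tilde O(\sqrt{KT\ln N})$, against mixed policies that respect it only on average over consecutive windows of $\sqrt{KT}$ rounds. For a general window length $W$, both regret and violation are $\tilde O(\sqrt{KT\ln N}+W\sqrt{\ln N})$. The bounds hold in expectation and with high probability, against an adaptive adversary and without a Slater condition. We give a lower bound that matches them up to factors logarithmic in $K$ and $T$. The window length therefore enters additively, whereas earlier bounds multiply a power of it by a power of the horizon, even under full information.
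\end{abstract}

\section{Introduction}
In a \emph{contextual bandit} problem, a learner repeatedly sees a context, pulls one of $K$ arms and observes the cost of that arm alone. Its performance over $T$ rounds is compared with a class of $N$ policies. When contexts and costs are adversarial, EXP4 \citep{auer} has expected regret $O(\sqrt{KT\ln N})$, and EXP4.P \citep{beygelzimer} attains this rate with high probability.

Constraints were first added to this model in stochastic environments \citep{badanidiyuru}. \citet{sun} introduced the fully adversarial version, in which each pull also has a risk and the learner's average risk should not exceed a threshold $\beta$. Their main theorem states that the algorithm EXP4.R has expected regret $O(\sqrt{KT\ln N})$ and expected cumulative violation $O(T^{3/4}(K\ln N)^{1/4})$. They left open whether these two rates can hold with high probability. For online convex programming (OCP) with full information, \citet{sinha} later obtained regret $O(\sqrt T)$ and violation $O(\sqrt T\ln T)$, even when violations may not cancel, and \citet{yu} obtained these rates for the signed violation of stochastic constraints. For contextual bandits, \citet{lekeufack} give bounds that depend on the quality of predictions, and \citet{sarkar} treat adversarial contexts with realizable stochastic costs and risks.

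This paper is about the benchmark. EXP4.R competes with mixed policies whose risk is at most $\beta$ \emph{in every round}, and round-wise feasibility remains the standard assumption for adversarial constraints. It is a severe one. A robot that crosses one busy junction every morning and is careful for the rest of the day is excluded, however small its daily risk. On the other hand, no learner can compete with all policies that are safe on average over the whole horizon \citep{mannor,sun}. \citet{liakopoulos} proposed the natural compromise of requiring feasibility over windows of $W$ rounds. For OCP they proved regret $O(\sqrt T+WT/V)$ and violation $O(\sqrt{VT})$ for a parameter $V$, which balance at $W^{1/3}T^{2/3}$. For bandits with a hard budget and a null arm, \citet{braverman} obtain a regret term of order $\sqrt{WT}$, and show that it is needed if the comparator may change from window to window. Each of these bounds loses the square-root rate as soon as $W$ grows.

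We show that against a fixed comparator this loss is avoidable. We begin with OCP, where we obtain regret $O(\sqrt T+W)$ and violation $O(\sqrt{T\ln T}+W\ln T)$. At $W=\sqrt T$ both are $\tilde O(\sqrt T)$, while the two rates above are $T^{5/6}$ and $T^{3/4}$. The algorithm freezes the Lagrange multiplier during a window. When the window ends, it updates the multiplier and then relearns the whole window at the \emph{new} value. The dual player thereby has negative regret, which pays for the correction.

We then derive a bandit algorithm, EXP4.W (EXP4 with Window constraints), whose regret and violation are
\[
\tilde O\big(\sqrt{KT\ln N}+W\sqrt{\ln N}\big),
\]
where $\tilde O$ hides powers of $\ln T$, none of which occurs in the regret. For every $W\le\sqrt{KT}$ it keeps the regret of EXP4.R and lowers the exponent of the violation from $3/4$ to $1/2$, under a weaker assumption and against a larger comparator class. The bounds also hold with high probability, so the case $W=1$ answers the question of \citet{sun}. We prove that the term $W\sqrt{\ln N}$ is necessary. Finally we drop the windows altogether and ask only that the comparator exceed its risk budget by at most $Q$ on any interval. The optimal price is then of order $Q^{2/3}T^{1/3}(\ln N)^{1/6}$, up to powers of $\ln T$.

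Several ingredients are borrowed. Taking a primal step at an updated multiplier goes back to the proximal method of multipliers \citep{rockafellar}. Our inner loop has the form of the sliding procedures of offline optimization \citep{lan,lanleezhou}, and we cancel cross terms with negative divergences as in optimistic mirror descent \citep{rakhlin}. The exponentially growing weight on the constraint follows \citet{sinha}. The bandit analysis uses implicit exploration \citep{neu} and a PAC-Bayesian argument for martingales \citep{seldin12}.

Sec.~\ref{sec:pre} sets up the two problems and states the lower bound. Sec.~\ref{sec:ocp} treats full information, and Sec.~\ref{sec:bandit} presents EXP4.W and the main theorem. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Definitions}
Throughout, $T\ge2$, $1\le W\le T$ and $L=\lceil\log_2T\rceil$. The \emph{windows} are the consecutive blocks $\{1,\dots,W\},\{W+1,\dots,2W\},\dots$ of $[T]$. The last one may be shorter. The learner knows $T$ and $W$.

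Let $\mathcal X$ be a compact convex set, and let $R$ be $1$-strongly convex on $\mathcal X$ for a norm $\|\cdot\|$. Its Bregman divergence is $D(x,y)=R(x)-R(y)-\ip{\nabla R(y)}{x-y}\ge\frac12\|x-y\|^2$. As usual, we assume that proximal steps land at points where $R$ is differentiable. This holds for $\frac12\|x\|_2^2$. It also holds for the negative entropy on the simplex, where $D=\KL$ and the norm is $\|\cdot\|_1$. We use the three-point inequality \citep{chen}: if $\phi$ is convex and $y^+=\argmin_{x\in\mathcal X}\{\phi(x)+D(x,y)\}$, then
\begin{equation}\label{eq:three}
\phi(y^+)-\phi(x)\le D(x,y)-D(x,y^+)-D(y^+,y)\qquad\text{for all }x\in\mathcal X.
\end{equation}

\subsection{Online Convex Programming with Window Constraints}
In round $t$ the learner plays $x_t\in\mathcal X$ and then sees a convex loss $\ell_t:\mathcal X\to[0,1]$ and a convex constraint function $f_t:\mathcal X\to[-1,1]$. Both have subgradients of dual norm at most $1$. The learner knows $x_0\in\mathcal X$ and $B\ge1$ with $D(x,x_0)\le B$ for all $x\in\mathcal X$. The comparator class is
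\[
\mathcal O_W=\Big\{x\in\mathcal X:\ \sum_{t\in I}f_t(x)\le0\text{ for every window }I\Big\},
\]
and the regret and the violation are
\[
R_\ell=\max_{x\in\mathcal O_W}\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big),\qquad R_f=\sum_{t=1}^Tf_t(x_t).
\]
The benchmark of \citet{liakopoulos} must be feasible on \emph{every} interval of length $W$. It is contained in $\mathcal O_W$ when $W$ divides $T$. Otherwise, discarding the incomplete last window changes both quantities by at most $W$. Our upper bounds therefore apply to that benchmark too.

\subsection{Contextual Bandits with Window Risk Constraints}
There are $K\ge2$ arms, a threshold $\beta\in[0,1]$ and a class $\Pi=\{\pi_1,\dots,\pi_N\}$ of $N\ge2$ policies, each mapping contexts to distributions over arms. In round $t$ an adversary, who knows the past, chooses a context $s_t$, costs $c_t\in[0,1]^K$ and risks $r_t\in[0,1]^K$. The learner sees $s_t$, draws an arm $a_t$ from a distribution $p_t$, and observes only $c_t[a_t]$ and $r_t[a_t]$.

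Write $y_t[i]=\ip{\pi_i(s_t)}{c_t}$ and $z_t[i]=\ip{\pi_i(s_t)}{r_t}$. The \emph{excess} of a mixed policy $w\in\Delta(\Pi)$ on an interval $I$ is $F_I(w)=\sum_{t\in I}(\ip{z_t}{w}-\beta)$.

\begin{assumption}\label{ass}
The set $\mathcal P_W=\{w\in\Delta(\Pi):F_I(w)\le0\text{ for every window }I\}$ is non-empty.
\end{assumption}

The class of \citet{sun} is $\mathcal P_1$, and $\mathcal P_1\subseteq\mathcal P_W$ for all $W$. We measure cumulative, realized quantities:
\[
R_c(w)=\sum_{t=1}^T\big(c_t[a_t]-\ip{y_t}{w}\big),\qquad R_c=\max_{w\in\mathcal P_W}R_c(w),\qquad R_r=\sum_{t=1}^T\big(r_t[a_t]-\beta\big).
\]
The next proposition is a quantitative counterpart of the impossibility result of \citet{mannor}. It is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $\beta=1/2$ and $W\ge2$. Let $g,m$ be positive integers such that $m$ is a power of two and $gmW\le T$. There is a class of $(2m)^g$ policies with the following property. For every learner, even one that sees $c_t$ and $r_t$ in full, there are a fixed sequence $(s_t,c_t,r_t)_{t\le T}$ with $\mathcal P_1\ne\emptyset$ and a mixed policy $w\in\mathcal P_W$ such that
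\[
\max\{\E R_c(w),\ \E R_r\}\ge W\sqrt g/96 .
\]
Moreover, $F_I(w)\le W/(2\sqrt m)$ on every interval $I$.
\end{proposition}

Take $m=1$ and $g=\lfloor\log_2N\rfloor$. Recall also that regret $\Omega(\sqrt{KT\ln N/\ln K})$ is unavoidable without any constraint \citep{seldin16}. Hence, for $\beta=1/2$, $N\ge K$ and $T\ge\max\{K,W\}\log_2N$, every learner has in the worst case
\begin{equation}\label{eq:lower}
\max\{\E R_c,\ \E R_r\}=\Omega\Big(\sqrt{KT\ln N/\ln K}+W\sqrt{\ln N}\Big).
\end{equation}
The case $g=m=1$ is an OCP instance on a segment. With the classical $\Omega(\sqrt T)$ regret bound, it gives the lower bound $\Omega(\sqrt T+W)$ for OCP.

\section{Online Learning with Window Constraints}\label{sec:ocp}
A Lagrangian method faces a dilemma in this setting. If the multiplier moves inside a window, the weighted sum $\sum_t\lambda_tf_t(x)$ can be positive for a feasible $x$. If it is frozen, the dual player faces $T/W$ payoffs of size $W$, and its regret is of order $\sqrt{WT}$. We freeze the multiplier while playing, but account for each window at the multiplier computed after it.

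\subsection{Algorithm}
Alg.~\ref{alg:run} describes one \emph{run}, which covers a number of consecutive windows. A run has a \emph{level} $k$, which scales down the loss relative to the constraint. In each round it receives two vectors $u_t,v_t$ and a scalar $\varepsilon_t\in[-1,1]$. For OCP these are
\begin{equation}\label{eq:fullfeed}
u_t=2^{-k}\nabla\ell_t(x_t),\qquad v_t=\nabla f_t(x_t),\qquad\varepsilon_t=f_t(x_t).
\end{equation}
The run keeps an \emph{anchor} $\bar x_j$, which moves once per window. The points actually played start from the anchor, use a larger step size, and are pulled back towards the anchor in every round.

\begin{algorithm}[ht]
\caption{$\textsc{Run}(k,\eta,V,\tau)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Set $\bar x_1=x_0$ and $\lambda_1=0$. Call the remaining windows $I_1,I_2,\dots$
\FOR{$j=1,2,\dots$}
\FOR{$t\in I_j$}
\STATE Play $x_t=\bar x_j$ if $t$ is the first round of $I_j$, and $x_t=x'_{t-1}$ otherwise.
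\STATE Receive $u_t,v_t,\varepsilon_t$.
\STATE $x'_t=\argmin_{x\in\mathcal X}\big\{4\eta\ip{u_t+\lambda_jv_t}{x}+\frac1WD(x,\bar x_j)+D(x,x_t)\big\}$.
\ENDFOR
\STATE $\lambda_{j+1}=\max\big\{0,\ \lambda_j+\frac1V\sum_{t\in I_j}\varepsilon_t\big\}$.
\STATE $\bar x_{j+1}=\argmin_{x\in\mathcal X}\big\{\eta\sum_{t\in I_j}\ip{u_t+\lambda_{j+1}v_t}{x}+D(x,\bar x_j)\big\}$.
\STATE If $\lambda_{j+1}\ge1$, return \textsc{up}.
\STATE If the run has lasted at least $\tau$ rounds, or no round remains, return \textsc{down}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Without a Slater condition there is no a priori bound on the right multiplier, so Alg.~\ref{alg:main} searches for the right level. Its opening run lasts at most $H_0=T$ rounds, and each later run lasts at most $H_1=T/L+W$ rounds.

\begin{algorithm}[ht]
\caption{OCP with Window Constraints}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} learning rates $\eta_0,\eta_1$ and error budgets $E_0,E_1$.
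\STATE Opening run: call $\textsc{Run}(0,\eta_0,E_0+2LE_1,T)$. Set $k=0$.
\WHILE{rounds remain}
\STATE Later run: call $\textsc{Run}(k,\eta_1,6E_1,T/L)$.
\STATE Set $k\leftarrow k+1$ if it returns \textsc{up}, and $k\leftarrow\max\{k-1,0\}$ otherwise.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg:main}}
\begin{theorem}\label{thm:ocp}
For $i\in\{0,1\}$ set $\rho_i=\sqrt{B(H_i+W^2)}$, $\eta_i=B/\rho_i$ and $E_i=9\rho_i$. If $\mathcal O_W\neq\emptyset$, then Alg.~\ref{alg:main} with feedback \eqref{eq:fullfeed} satisfies
\[
R_\ell\le9\sqrt{B(T+W^2)},\qquad R_f=O\big(\sqrt B\,(\sqrt{TL}+WL)\big).
\]
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:ocp}]
Let $\delta_j=\lambda_{j+1}-\lambda_j$. Charging window $j$ at the multiplier $\lambda_{j+1}$ gains $\frac V2\delta_j^2$ on the dual side. The points $x_t$ were computed with $\lambda_j$, which costs $\delta_j\sum_t\ip{v_t}{x_t-\bar x_{j+1}}$. The pull towards the anchor and the gap between the two step sizes produce negative terms that are quadratic in $\|x_t-\bar x_{j+1}\|$. They reduce the cost to $4\eta W^2\delta_j^2$, which the dual gain covers. Each run thus satisfies $2^{-k}\,\mathrm{regret}+\frac V2\lambda^2\le E_i$, where $\lambda$ is its final multiplier. A run returning \textsc{up} has negative regret proportional to $2^k$, and it follows that there are only $O(L)$ runs. Each has violation at most $V+W$. The full proof is in Appendix~\ref{app:ocp}.
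\end{proof}

\section{Contextual Bandits with Window Risk Constraints}\label{sec:bandit}
Bandit feedback brings a new difficulty. The multiplier $\lambda_{j+1}$ and the anchor $\bar x_{j+1}$ depend on the arms drawn during window $j$. Importance-weighted estimates multiplied by them are no longer martingale increments. Losing a constant in the exponent for each window would be too expensive, so we need concentration bounds whose price is quadratic in the movement of the multiplier and of the anchor.

\subsection{Algorithm}
EXP4.W is Alg.~\ref{alg:main} on $\mathcal X=\Delta(\Pi)$, with $D=\KL$ and uniform $x_0$. We write $w$ in place of $x$. In round $t$ of a run with level $k$ and learning rate $\eta$, it draws $a_t$ from $p_t=\sum_iw_t[i]\pi_i(s_t)$ and uses the feedback
\begin{equation}\label{eq:banditfeed}
u_t[i]=\frac{\pi_i(s_t)[a_t]\,(1+2^{-k}c_t[a_t])}{p_t[a_t]+\eta},\qquad
v_t[i]=\frac{\pi_i(s_t)[a_t]\,r_t[a_t]}{p_t[a_t]+\eta},\qquad
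\varepsilon_t=r_t[a_t]-\beta .
\end{equation}
The constant $1$ added to the cost does not affect the regret. It makes the estimates optimistic enough to withstand a retroactive change of the multiplier. Both updates are multiplicative:
\begin{align*}
w'_t[i]&\propto\bar w_j[i]^{\frac1{W+1}}\Big(w_t[i]\,e^{-4\eta(u_t[i]+\lambda_jv_t[i])}\Big)^{\frac W{W+1}},\\
\bar w_{j+1}[i]&\propto\bar w_j[i]\exp\Big(-\eta\sum_{t\in I_j}(u_t[i]+\lambda_{j+1}v_t[i])\Big).
\end{align*}
A round takes time $O(NK)$, as in EXP4. Given confidence parameters $\nu_0,\nu_1\in(0,1]$, we set, for $i\in\{0,1\}$,
\begin{equation}\label{eq:params}
d_i=\ln(3N/\nu_i),\qquad\rho_i=\sqrt{d_i(KH_i+W^2)},\qquad\eta_i=d_i/\rho_i,\qquad E_i=200\rho_i .
\end{equation}

\subsection{Analysis of EXP4.W}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, EXP4.W has the following guarantees against every adaptive adversary.
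\begin{enumerate}
\item[(a)] Let $\nu\in(0,1)$, $\nu_0=\nu/2$ and $\nu_1=\nu/(8L)$. With probability at least $1-\nu$,
\[
R_c=O\Big(\sqrt{(KT+W^2)\ln(N/\nu)}\Big),\qquad
R_r=O\Big((\sqrt{KTL}+WL)\sqrt{\ln(NL/\nu)}\Big).
\]
On the same event, the bound on $R_r$ holds for the violation on every interval of rounds.
\item[(b)] Let $\nu_0=1$ and $\nu_1=1/(4LT)$. Then
\[
\E R_c=O\Big(\sqrt{(KT+W^2)\ln N}\Big),\qquad
\E R_r=O\Big((\sqrt{KTL}+WL)\sqrt{\ln(NT)}\Big).
\]
\end{enumerate}
The hidden constants are absolute.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
We follow the proof of Theorem~\ref{thm:ocp}. To handle the dependence of $\delta_j$ on the draws, we write it as a multiple of the mean of a biased random sign. For each fixed sign and each fixed policy, the estimation error gives an exponential supermartingale. We average these over a fair sign and over $i\sim\bar w_j$. Changing measure to the biased sign and to $\bar w_{j+1}$ costs a multiple of $\delta_j^2$, plus $\KL(\bar w_{j+1},\bar w_j)$. Both terms are absorbed by the negative terms of the full-information analysis. The variance under $\bar w_{j+1}$ is $O(K)$ plus a multiple of a squared Hellinger distance, which is absorbed as well. The full proof is in Appendix~\ref{app:bandit}.
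\end{proof}

In the range where \eqref{eq:lower} applies, the larger of the two bounds is optimal up to factors logarithmic in $K$ and $T$. In particular, up to powers of $\ln T$, $\sqrt{KT}$ is the longest window for which regret and violation can both be $\tilde O(\sqrt{KT\ln N})$.

\subsection{Extension to Bounded Bursts}
So far the learner and the comparator have shared the same windows. A class that does not refer to windows is
\[
\mathcal B_Q=\{w\in\Delta(\Pi):F_I(w)\le Q\text{ for every interval }I\}.
\]
It contains every mixed policy that is safe on average on the pieces of \emph{some} partition into intervals of length at most $Q/2$, where the partition may depend on the policy. The window length $W$ now becomes a tuning parameter.

\begin{theorem}\label{thm:burst}
Let $Q\in[T]$, take $\nu_0,\nu_1$ as in Theorem~\ref{thm:main}(a), and put
\[
\Gamma=\sqrt{KTd_0}+Q^{2/3}T^{1/3}d_0^{1/6}.
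\]
Run EXP4.W with $W=\lceil(Q^2T/d_0)^{1/3}\rceil$ and with each $E_i$ increased by $3Q\sqrt{H_i/W}$. If $\mathcal B_Q\ne\emptyset$, then with probability at least $1-\nu$,
\[
\max_{w\in\mathcal B_Q}R_c(w)=O(\Gamma),\qquad R_r=O(\Gamma L^{3/2}).
\]
Conversely, let $\beta=1/2$ and $g=\lfloor\ln N/\ln T\rfloor$, and suppose that $g\ge1$ and $2Qg\le T$. Then every learner has an instance with at most $N$ policies and a $w\in\mathcal B_Q$ for which $\max\{\E R_c(w),\E R_r\}=\Omega(Q^{2/3}T^{1/3}g^{1/6})$.
\end{theorem}

The proof is in Appendix~\ref{app:burst}. In terms of the horizon, the square-root rate tolerates bursts of size $\sqrt T$ that are repaid on a known schedule, but only bursts of size $T^{1/4}$ in general.

\section{Conclusion}
Requiring the comparator to be safe in every round is unnecessary for square-root regret and violation. It is enough that it be safe on average over windows of $\sqrt{KT}$ rounds, and longer windows have an additive price of order $W\sqrt{\ln N}$. Up to logarithmic factors, this fills the gap between the positive and the negative result of \citet{sun}.

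We have not shown that the powers of $\ln T$ in our violation bounds are optimal. Also, EXP4.W enumerates the policy class. For i.i.d.\ contexts and no constraints, near-optimal regret is achievable with an optimization oracle \citep{banihashem}. We do not know whether the additive dependence on $W$ can be obtained in that way.

\begin{thebibliography}{99}
\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Badanidiyuru et~al.(2014)]{badanidiyuru}
A.~Badanidiyuru, J.~Langford, and A.~Slivkins. Resourceful contextual bandits. In \emph{COLT}, 2014.

\bibitem[Banihashem and Hajiaghayi(2026)]{banihashem}
K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

\bibitem[Beygelzimer et~al.(2011)]{beygelzimer}
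A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.

\bibitem[Braverman et~al.(2025)]{braverman}
M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. A new benchmark for online learning with budget-balancing constraints. arXiv preprint, 2025.

\bibitem[Chen and Teboulle(1993)]{chen}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem[Lan(2016)]{lan}
G.~Lan. Gradient sliding for composite optimization. \emph{Mathematical Programming}, 159:201--235, 2016.

\bibitem[Lan et~al.(2020)]{lanleezhou}
G.~Lan, S.~Lee, and Y.~Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Mathematical Programming}, 180:237--284, 2020.

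\bibitem[Lekeufack and Jordan(2024)]{lekeufack}
J.~Lekeufack and M.~I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.

\bibitem[Liakopoulos et~al.(2019)]{liakopoulos}
N.~Liakopoulos, A.~Destounis, G.~Paschos, T.~Spyropoulos, and P.~Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. In \emph{ICML}, 2019.

\bibitem[Mannor et~al.(2009)]{mannor}
S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu. Online learning with sample path constraints. \emph{Journal of Machine Learning Research}, 10:569--590, 2009.

\bibitem[Neu(2015)]{neu}
G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin}
A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NeurIPS}, 2013.

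\bibitem[Rockafellar(1976)]{rockafellar}
R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Mathematics of Operations Research}, 1(2):97--116, 1976.

\bibitem[Sarkar and Sinha(2026)]{sarkar}
D.~Sarkar and A.~Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

\bibitem[Seldin et~al.(2012)]{seldin12}
Y.~Seldin, F.~Laviolette, N.~Cesa-Bianchi, J.~Shawe-Taylor, and P.~Auer. PAC-Bayesian inequalities for martingales. \emph{IEEE Transactions on Information Theory}, 58(12):7086--7093, 2012.

\bibitem[Seldin and Lugosi(2016)]{seldin16}
Y.~Seldin and G.~Lugosi. A lower bound for multi-armed bandits with expert advice. In \emph{European Workshop on Reinforcement Learning}, 2016.

\bibitem[Sinha and Vaze(2024)]{sinha}
A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In \emph{NeurIPS}, 2024.

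\bibitem[Sun et~al.(2016)]{sun}
W.~Sun, D.~Dey, and A.~Kapoor. Risk-aware algorithms for adversarial contextual bandits. arXiv:1610.05129, 2016.

\bibitem[Yu et~al.(2026)]{yu}
K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
The cost of avoiding risk will follow a random walk. The learner cannot predict the walk, but a comparator chosen in hindsight can. Let $n=gm$, $h=\lfloor W/2\rfloor$ and $M=\lceil\sqrt n\rceil$.

\emph{The environment.} Let $P_0=1/2$. For $j=1,\dots,n$, let $P_j=P_{j-1}$ if $P_{j-1}\in\{0,1\}$, and otherwise let $P_j=P_{j-1}\pm\frac1{2M}$ with an independent fair sign. This is a martingale in $[0,1]$. In window $j\le n$, the first $h$ rounds have price $P(t)=P_{j-1}$ and the next $h$ rounds have price $P(t)=P_j$. In these rounds, arm $1$ has cost $0$ and risk $1$, and every other arm has cost $P(t)$ and risk $0$. In all other rounds every arm has cost $0$ and risk $1/2$, and we set $P(t)=0$. The context is $s_t=t$. In every round, an arm with risk $\frac12+\varepsilon$ has cost $P(t)(\frac12-\varepsilon)$.

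Let $U$ be the number of moves of the walk, and let $q=\Pr(P_n\in\{0,1\})$. Martingale increments are orthogonal, so $\E U/(2M)^2=\E(P_n-\frac12)^2\ge q/4$. This gives $\E U\ge qn$. An unabsorbed walk makes $n$ moves, so also $\E U\ge(1-q)n$. Hence $\E U\ge n/2$.

\emph{The policies.} A vector $\theta\in\{\pm1\}^n$ defines a policy. If $\theta_j=1$, it pulls arm $1$ in the first $h$ rounds of window $j$ and arm $2$ in the next $h$. If $\theta_j=-1$, it does the reverse. Elsewhere it pulls arm $1$. Split $[n]$ into $g$ groups of size $m$. Let $\Pi$ consist of the $(2m)^g$ vectors whose restriction to each group is plus or minus a row of a fixed $m\times m$ Hadamard matrix.

The rows are orthogonal and have length $\sqrt m$. A vector in $\mathbb R^m$ of Euclidean norm at most $1$ therefore has coefficients in this basis of $\ell_2$-norm at most $1/\sqrt m$, and hence of $\ell_1$-norm at most $1$. So it lies in the convex hull of the signed rows. Taking products over the groups, every $\theta\in[-m^{-1/2},m^{-1/2}]^n$ is the mean of a mixed policy.

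Such a mixed policy has excess $\theta_j/2$ in each of the first $h$ rounds of window $j$, and $-\theta_j/2$ in each of the next $h$. Its excess is thus $0$ on every window and at most $h/\sqrt m$ on every interval. The choice $\theta=0$ shows that $\mathcal P_1\neq\emptyset$.

\emph{The bound.} Let $w$ have mean $\theta_j=m^{-1/2}\operatorname{sign}(P_{j-1}-P_j)$, and let $\varepsilon_t=r_t[a_t]-\frac12$. Then
\[
R_c(w)=\frac h2\sum_{j=1}^n\theta_j(P_{j-1}-P_j)-\sum_tP(t)\varepsilon_t=\frac{hU}{4M\sqrt m}-\sum_tP(t)\varepsilon_t .
\]
The variable $\varepsilon_t$ vanishes outside the priced rounds. It depends only on the prices up to round $t$ and on the learner's own randomness. The martingale property gives $\E[P(t)\varepsilon_t]=\E[P_n\varepsilon_t]$. Using $M\le2\sqrt n$ and $h\ge W/3$, we get
\[
\E\big[R_c(w)+P_nR_r\big]\ge\frac{hn}{8M\sqrt m}\ge\frac{W\sqrt g}{48}.
\]
Fix a path of the walk for which this inequality holds conditionally. Since $P_n\in[0,1]$, one of $\E R_c(w)$ and $\E R_r$ is at least $W\sqrt g/96$ on that path.
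\end{proof}

When $g=m=1$, replacing $\theta_1$ by $\max\{\theta_1,0\}$ halves the bound and makes $w$ feasible on every interval of length $W$. So the lower bound $\Omega(W)$ also holds for the benchmark of \citet{liakopoulos}.

\section{Analysis of Alg.~\ref{alg:main} and Proof of Theorem~\ref{thm:ocp}}\label{app:ocp}
Consider one run, with windows $I_1,\dots,I_J$. Sums over $j$ and $t$ range over this run. Define
\begin{align*}
\delta_j&=\lambda_{j+1}-\lambda_j,\qquad G_j=\sum_{t\in I_j}\varepsilon_t,\qquad
A_j=\sum_{t\in I_j}\big(D(x_t,\bar x_j)+D(\bar x_{j+1},\bar x_j)\big),\\
S_t&=\ip{u_t+\lambda_jv_t}{x_t-x'_t}-\frac{D(x'_t,x_t)}{4\eta}\qquad(t\in I_j),\\
C_j&=\delta_j\sum_{t\in I_j}\ip{v_t}{x_t-\bar x_{j+1}}-\frac{D(\bar x_{j+1},\bar x_j)}{4\eta}-\frac{A_j}{4\eta W}.
\end{align*}
The dual update and the stopping rule give
\begin{equation}\label{eq:dualfacts}
G_j\le V\delta_j,\qquad|\delta_j|\le W/V,\qquad0\le\lambda_j<1\ \ (j\le J),\qquad0\le\lambda_{J+1}\le1+W/V.
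\end{equation}

\begin{lemma}\label{lem:run}
For arbitrary feedback and every $x\in\mathcal X$,
\begin{align}
\sum_j\sum_{t\in I_j}\ip{u_t+\lambda_{j+1}v_t}{x_t-x}&\le\frac{D(x,x_0)}\eta+\sum_tS_t+\sum_jC_j,\label{eq:primal}\\
\sum_j\lambda_{j+1}G_j&=\frac V2\lambda_{J+1}^2+\frac V2\sum_j\delta_j^2,\label{eq:dual}\\
\sum_{t\in I_j}\|x_t-\bar x_{j+1}\|&\le2\sqrt{WA_j}\qquad\text{for each }j.\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
Apply \eqref{eq:three} to the inner step, with $\phi(x)=4\eta\ip{u_t+\lambda_jv_t}{x}+D(x,\bar x_j)/W$ and comparison point $\bar x_{j+1}$. This gives
\[
4\eta\ip{u_t+\lambda_jv_t}{x_t-\bar x_{j+1}}\le4\eta S_t+\frac{D(\bar x_{j+1},\bar x_j)-D(x'_t,\bar x_j)}W+D(\bar x_{j+1},x_t)-D(\bar x_{j+1},x'_t).
\]
Sum over $t\in I_j$. The last two terms telescope to at most $D(\bar x_{j+1},\bar x_j)$. The window starts at $\bar x_j$, so $\sum_{t\in I_j}D(x'_t,\bar x_j)\ge\sum_{t\in I_j}D(x_t,\bar x_j)$. Since $|I_j|\le W$, we obtain
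\[
\sum_{t\in I_j}\ip{u_t+\lambda_jv_t}{x_t-\bar x_{j+1}}\le\sum_{t\in I_j}S_t+\frac{D(\bar x_{j+1},\bar x_j)}{2\eta}-\frac1{4\eta W}\sum_{t\in I_j}D(x_t,\bar x_j).
\]
Applying \eqref{eq:three} to the anchor step gives
\[
\sum_{t\in I_j}\ip{u_t+\lambda_{j+1}v_t}{\bar x_{j+1}-x}\le\frac{D(x,\bar x_j)-D(x,\bar x_{j+1})-D(\bar x_{j+1},\bar x_j)}\eta .
\]
Add the two inequalities, and add $\delta_j\sum_{t\in I_j}\ip{v_t}{x_t-\bar x_{j+1}}$ to both sides. The left side becomes $\sum_{t\in I_j}\ip{u_t+\lambda_{j+1}v_t}{x_t-x}$. On the right, use
\[
\frac{D(\bar x_{j+1},\bar x_j)}{2\eta}+\frac1{4\eta W}\sum_{t\in I_j}D(x_t,\bar x_j)\ge\frac{D(\bar x_{j+1},\bar x_j)}{4\eta}+\frac{A_j}{4\eta W}.
\]
Summing over $j$ proves \eqref{eq:primal}.

Either $\lambda_{j+1}=0$ or $G_j=V\delta_j$. In both cases $\lambda_{j+1}G_j=V\lambda_{j+1}\delta_j=\frac V2(\lambda_{j+1}^2-\lambda_j^2+\delta_j^2)$, which sums to \eqref{eq:dual}.

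Strong convexity gives $\|x_t-\bar x_{j+1}\|^2\le4D(x_t,\bar x_j)+4D(\bar x_{j+1},\bar x_j)$. Now \eqref{eq:move} follows from the Cauchy--Schwarz inequality.
\end{proof}

Let $\Reg(x)$ be the unscaled regret against $x$ during the run. It is $\sum_t(\ell_t(x_t)-\ell_t(x))$ for OCP and $\sum_t(c_t[a_t]-\ip{y_t}{x})$ for bandits. In both cases each round contributes at least $-1$. Put
\[
\Psi(x)=2^{-k}\Reg(x)+\frac V2\lambda_{J+1}^2,
\]
and write $\Psi_0(x)$ for this quantity in the opening run. The next lemma is deterministic and serves both settings.

\begin{lemma}\label{lem:restart}
Let $E_0,E_1\ge\max\{W,2\}$ and fix $x\in\mathcal X$. Suppose that $\Psi(x)\le E_1$ in each of the first $3L+1$ later runs, or in all of them if there are fewer. Then the total regret of Alg.~\ref{alg:main} against $x$ is at most $\Psi_0(x)$, and $\sum_{t\in I}\varepsilon_t\le4E_0+23LE_1$ for every interval $I\subseteq[T]$.
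\end{lemma}

\begin{proof}
Consider the later runs covered by the hypothesis. Let $\Sigma$ be the regret against $x$ accumulated in later runs so far, and let $k$ be the current level. The potential $\Sigma+2E_1(2^k-1)$ starts at $0$ and changes as follows.
\begin{itemize}
\item A run returning \textsc{up} has $\lambda_{J+1}\ge1$ and $V=6E_1$, so its regret is at most $-2^{k+1}E_1$. The second term of the potential grows by $2^{k+1}E_1$, so the potential does not increase.
\item A run returning \textsc{down} has regret at most $2^kE_1$. If $k\ge1$, the second term falls by $2^kE_1$, so the potential does not increase. If $k=0$, the potential increases by at most $E_1$.
\end{itemize}
The later runs occupy fewer than $T$ rounds, so at most $L-1$ of them last $T/L$ rounds or more. Counting the final run, at most $L$ return \textsc{down}. The potential therefore never exceeds $LE_1$.

Since $\Sigma\ge-T$, it follows that $2^k\le1+L/2+T/4\le2^L$. The number of \textsc{up}s is at most the current level plus the number of \textsc{down}s, hence at most $2L$. So the hypothesis covers at most $3L$ runs, which means that it covers all later runs. In particular $\Sigma\le LE_1$ at the end.

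If there is no later run, the total regret is that of the opening run, which is at most $\Psi_0(x)$. Otherwise the opening run returned \textsc{up}. Its parameter $V$ is at least $2LE_1$, so its regret is at most $\Psi_0(x)-LE_1$. Adding $\Sigma$ proves the regret bound.

By \eqref{eq:dualfacts}, the sum of $\varepsilon_t$ over consecutive windows of one run is at most $V+W$. An interval meets at most two windows partially. Its sum is therefore at most
\[
(E_0+2LE_1+W)+3L(6E_1+W)+2W\le4E_0+23LE_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ocp}]
Fix $x\in\mathcal O_W$ and a run. Let $i=0$ if it is the opening run and $i=1$ otherwise, and write $\eta=\eta_i$. By convexity, $\lambda_{j+1}\ge0$ and $\sum_{t\in I_j}f_t(x)\le0$, the left side of \eqref{eq:primal} is at least $2^{-k}\Reg(x)+\sum_j\lambda_{j+1}G_j$.

Strong convexity gives $S_t\le2\eta\|u_t+\lambda_jv_t\|_*^2\le8\eta$. By \eqref{eq:move},
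\[
C_j\le2|\delta_j|\sqrt{WA_j}-\frac{A_j}{4\eta W}\le4\eta W^2\delta_j^2 .
\]
Combining these bounds with \eqref{eq:dual} yields
\[
\Psi(x)+\Big(\frac V2-4\eta W^2\Big)\sum_j\delta_j^2\le\frac B\eta+8\eta H_i .
\]
Our parameters satisfy $B/\eta=\rho_i$, $\eta H_i\le\rho_i$, $\eta W^2\le\rho_i$ and $V\ge E_i=9\rho_i$. Hence $\Psi(x)\le E_i$ in every run. Lemma~\ref{lem:restart} gives $R_\ell\le E_0$ and $R_f\le4E_0+23LE_1$. Finally, $LE_1=9\sqrt{B(TL+WL^2+W^2L^2)}$.
\end{proof}

\section{Analysis of EXP4.W}\label{app:bandit}
We condition on the history before a run and keep the notation of Appendix~\ref{app:ocp}. Let $\E_t$ denote expectation over $a_t$, given the past and $(s_t,c_t,r_t)$. We use three standard facts.
\begin{enumerate}
\item[(i)] If $|X|\le1$, then $\E e^X\le\exp(\E X+\E X^2)$.
\item[(ii)] For distributions $q,\mu$ on a finite set, $\E_qY\le\KL(q,\mu)+\ln\E_\mu e^Y$ and $\|\sqrt q-\sqrt\mu\|_2^2\le\KL(q,\mu)$. A random sign with mean $a\in[-1,1]$ has divergence at most $a^2$ from a fair sign.
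\item[(iii)] Ville's inequality: a non-negative supermartingale started at $1$ ever exceeds $1/\nu$ with probability at most $\nu$.
\end{enumerate}

\begin{lemma}\label{lem:mix}
Let $\Theta$ be a finite set. For each window $j$ of the run, let $\mu_j$ be a distribution on $\Theta$ determined before the window. Let $Y_j(\theta)$, for $\theta\in\Theta$, be determined at the end of the window, and suppose that $\E e^{Y_j(\theta)}\le1$ conditionally on the history before it. Then, with probability at least $1-\nu$, all sequences of distributions $q_j$ on $\Theta$ satisfy
\[
\sum_j\E_{\theta\sim q_j}Y_j(\theta)\le\sum_j\KL(q_j,\mu_j)+\ln(1/\nu).
\]
\end{lemma}

\begin{proof}
Let $Z_j=\ln\E_{\theta\sim\mu_j}e^{Y_j(\theta)}$, and let $Z_j=0$ after the run has ended. The process $\exp(Z_1+\dots+Z_j)$ is a supermartingale. By (iii), $\sum_jZ_j\le\ln(1/\nu)$ with probability at least $1-\nu$. Now apply (ii) in each window.
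\end{proof}

\begin{lemma}\label{lem:bandit}
Consider a run with feedback \eqref{eq:banditfeed} that lasts at most $H$ rounds and has $V\ge88(1/\eta+\eta W^2)$. Let $\nu\in(0,1]$ and $d=\ln(3N/\nu)$. With probability at least $1-\nu$, every $w\in\Delta(\Pi)$ satisfies
\[
\Psi(w)+\frac V4\sum_j\delta_j^2\le\frac{28d}\eta+45\eta KH+\sum_j\lambda_{j+1}F_{I_j}(w).
\]
\end{lemma}

\begin{proof}
Put $\alpha=1/(6(1+\eta W))$. We have $V\ge44(1+\eta W)^2/\eta\ge44W(1+\eta W)$. With \eqref{eq:dualfacts}, this gives $\lambda_{j+1}\le2$ and the first of the bounds
\begin{equation}\label{eq:alpha}
|\delta_j|\le\alpha\le\frac16,\qquad\alpha^2\le\frac1{144\eta W},\qquad\frac1{4\eta\alpha^2}\le18\Big(\frac1\eta+\eta W^2\Big).
\end{equation}
The other two follow from $4\eta W\le(1+\eta W)^2\le2(1+\eta^2W^2)$. We now bound the terms of \eqref{eq:primal}. Each of the first three steps fails with probability at most $\nu/3$.

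\medskip\noindent\emph{Step 1: the learner.} Let $\xi_t=\eta/(p_t[a_t]+\eta)\in[0,1]$. For $t\in I_j$,
\begin{align}
\ip{u_t+\lambda_{j+1}v_t}{w_t}&=(1-\xi_t)\big(1+2^{-k}c_t[a_t]+\lambda_{j+1}r_t[a_t]\big)\nonumber\\
&\ge1+2^{-k}c_t[a_t]+\lambda_{j+1}r_t[a_t]-4\xi_t.\label{eq:learner}
\end{align}
Next, use (ii), the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\lambda_j<1$. They give
\[
S_t\le2\eta\sum_iw_t[i]\big(u_t[i]+\lambda_jv_t[i]\big)^2\le\frac{18\eta\,p_t[a_t]}{(p_t[a_t]+\eta)^2}\le18\xi_t .
\]
Since $\E_t\xi_t\le\eta K$, fact (i) gives $\E_te^{\xi_t}\le e^{2\eta K}$. By (iii), $\sum_t\xi_t\le2\eta KH+d$ with probability at least $1-\nu/3$. If $\eta>1$, then $\sum_t\xi_t\le H\le2\eta KH$ always. In either case,
\begin{equation}\label{eq:xi}
\sum_t\xi_t\le2\eta KH+d/\eta .
\end{equation}

\medskip\noindent\emph{Step 2: the comparator.} Fix a policy $i$. For $\sigma\in\{\pm1\}$ and $t\in I_j$, let
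\[
b_t^\sigma[a]=1+2^{-k}c_t[a]+(\lambda_j+\sigma)r_t[a]\in[0,4],\qquad
X_t^\sigma=\frac\eta4\big(u_t[i]+(\lambda_j+\sigma)v_t[i]\big).
\]
Then $X_t^\sigma=\frac\eta4\,\pi_i(s_t)[a_t]\,b_t^\sigma[a_t]/(p_t[a_t]+\eta)$ lies in $[0,1]$, and
\[
\E_t\big[X_t^\sigma+(X_t^\sigma)^2\big]\le\frac\eta4\sum_a\pi_i(s_t)[a]\,b_t^\sigma[a]\Big(\frac{p_t[a]}{p_t[a]+\eta}+\frac{\eta\,p_t[a]}{(p_t[a]+\eta)^2}\Big)\le\frac\eta4\ip{\pi_i(s_t)}{b_t^\sigma}.
\]
By (i), the variables $Y_j(\sigma)=\sum_{t\in I_j}\big(X_t^\sigma-\frac\eta4\ip{\pi_i(s_t)}{b_t^\sigma}\big)$ satisfy the hypothesis of Lemma~\ref{lem:mix}. Let $\mu_j$ be a fair sign and $q_j$ a sign with mean $\delta_j$. Since $Y_j$ is affine in $\sigma$, averaging under $q_j$ replaces $\lambda_j+\sigma$ by $\lambda_{j+1}$.

Apply Lemma~\ref{lem:mix} with failure probability $\nu/(3N)$, take a union bound over $i$, and average over $i\sim w$. For all $w\in\Delta(\Pi)$ we get
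\begin{equation}\label{eq:comp}
\sum_j\sum_{t\in I_j}\ip{u_t+\lambda_{j+1}v_t}{w}\le\sum_j\sum_{t\in I_j}\big(1+\ip{2^{-k}y_t+\lambda_{j+1}z_t}{w}\big)+\frac4\eta\Big(d+\sum_j\delta_j^2\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the correction terms $C_j$.} Let
\[
M_t[i]=\ip{v_t}{w_t}-v_t[i],\qquad\varphi_t[i]=\sum_a\frac{\pi_i(s_t)[a]}{p_t[a]+\eta}.
\]
Both terms of $M_t[i]$ lie in $[0,1/\eta]$, and the first is at most $1$. Hence $|4\eta\alpha M_t[i]|\le1$ and $\E_tM_t[i]^2\le1+\varphi_t[i]$. By (i), Lemma~\ref{lem:mix} applies on $\Theta=\{\pm1\}\times[N]$ to
\[
Y_j(\sigma,i)=\sum_{t\in I_j}\Big(4\eta\alpha\sigma\big(M_t[i]-\E_tM_t[i]\big)-16\eta^2\alpha^2(1+\varphi_t[i])\Big).
\]
Let $\mu_j$ be the product of a fair sign and $\bar w_j$. Let $q_j$ be the product of a sign with mean $\delta_j/\alpha$ and $\bar w_{j+1}$, which is well defined by \eqref{eq:alpha}. Dividing the conclusion of the lemma by $4\eta$ gives
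\begin{multline}\label{eq:noise}
\sum_j\delta_j\sum_{t\in I_j}\ip{v_t-\E_tv_t}{w_t-\bar w_{j+1}}\\
\le\frac d{4\eta}+\sum_j\Big(\frac{\delta_j^2}{4\eta\alpha^2}+\frac{\KL(\bar w_{j+1},\bar w_j)}{4\eta}+4\eta\alpha^2\sum_{t\in I_j}\big(1+\ip{\varphi_t}{\bar w_{j+1}}\big)\Big).
\end{multline}

To bound the last term, note that $\ip{\varphi_t}{w_t}\le K$, that $\varphi_t[i]\le1/\eta$, and that
$\bar w_{j+1}[i]\le2w_t[i]+2(\sqrt{\bar w_{j+1}[i]}-\sqrt{w_t[i]})^2$. With the triangle inequality through $\sqrt{\bar w_j}$ and (ii), these give
\[
\ip{\varphi_t}{\bar w_{j+1}}\le2K+\frac2\eta\big\|\sqrt{\bar w_{j+1}}-\sqrt{w_t}\big\|_2^2\le2K+\frac4\eta\big(\KL(w_t,\bar w_j)+\KL(\bar w_{j+1},\bar w_j)\big).
\]
So, by \eqref{eq:alpha},
\begin{equation}\label{eq:var}
4\eta\alpha^2\sum_{t\in I_j}\big(1+\ip{\varphi_t}{\bar w_{j+1}}\big)\le12\eta\alpha^2K|I_j|+16\alpha^2A_j\le\frac{\eta K|I_j|}3+\frac{A_j}{8\eta W}.
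\end{equation}

It remains to treat the conditional means. The vector $\E_tv_t$ lies in $[0,1]^N$, and the entries of $w_t-\bar w_{j+1}$ sum to zero. Their inner product is thus at most $\frac12\|w_t-\bar w_{j+1}\|_1$ in absolute value. By \eqref{eq:move},
\begin{equation}\label{eq:mean}
\delta_j\sum_{t\in I_j}\ip{\E_tv_t}{w_t-\bar w_{j+1}}\le|\delta_j|\sqrt{WA_j}\le\frac{A_j}{8\eta W}+2\eta W^2\delta_j^2 .
\end{equation}
Insert \eqref{eq:noise}, \eqref{eq:var} and \eqref{eq:mean} into the definition of $C_j$. The divergences and the $A_j$ cancel, and \eqref{eq:alpha} leaves
\begin{equation}\label{eq:C}
\sum_jC_j\le\frac d{4\eta}+\frac{\eta KH}3+\Big(\frac{18}\eta+20\eta W^2\Big)\sum_j\delta_j^2 .
\end{equation}

\medskip\noindent\emph{Step 4: combining the bounds.} By \eqref{eq:learner} and \eqref{eq:comp}, the left side of \eqref{eq:primal} is at least
\[
2^{-k}\Reg(w)+\sum_j\lambda_{j+1}\big(G_j-F_{I_j}(w)\big)-4\sum_t\xi_t-\frac4\eta\Big(d+\sum_j\delta_j^2\Big).
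\]
Since $\KL(w,x_0)\le\ln N\le d$, its right side is at most $d/\eta+18\sum_t\xi_t+\sum_jC_j$. Using \eqref{eq:dual}, \eqref{eq:xi} and \eqref{eq:C}, we conclude that
\[
\Psi(w)+\Big(\frac V2-\frac{22}\eta-20\eta W^2\Big)\sum_j\delta_j^2\le\frac{28d}\eta+45\eta KH+\sum_j\lambda_{j+1}F_{I_j}(w).
\]
The coefficient in parentheses is at least $V/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:params}, $d_i/\eta_i=\rho_i$, and each of $1/\eta_i$, $\eta_iW^2$ and $\eta_iKH_i$ is at most $\rho_i$. Every run has $V\ge E_i=200\rho_i$, so Lemma~\ref{lem:bandit} applies. For $w\in\mathcal P_W$, the last sum in that lemma is non-positive. Hence, with conditional probability at least $1-\nu_i$, a run satisfies
\[
\Psi(w)\le73\rho_i\le E_i\qquad\text{for all }w\in\mathcal P_W .
\]
The lemma holds for all $w$ at once, so it does not matter that $\mathcal P_W$ is determined only at the end of the game.

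(a) Take a union bound over the opening run and the first $3L+1$ later runs. The failure probability is at most $\nu_0+4L\nu_1=\nu$. Outside this event, Lemma~\ref{lem:restart} gives $R_c\le E_0$, and it bounds the violation on every interval by $4E_0+23LE_1$. Here
\[
LE_1=200\sqrt{d_1\,(KTL+KWL^2+W^2L^2)} .
\]
If $W\le T/L$ or $K\le W$, the middle term is at most one of the other two, and the claimed bound follows. Otherwise $K>T/L$, so $\sqrt{KTL}>T$ and the claimed bound is trivial.

(b) The hypothesis of Lemma~\ref{lem:restart} holds for all $w\in\mathcal P_W$ except with probability $4L\nu_1=1/T$. The exceptional event contributes at most $1$ to either expectation. The bound on $\E R_r$ then follows as in (a), now with $d_1=O(\ln(NT))$.

For the regret, let $\Psi^*=\max\{0,\max_{w\in\mathcal P_W}\Psi_0(w)\}$, so that $\E R_c\le\E\Psi^*+1$. The condition on $V$ in Lemma~\ref{lem:bandit} does not involve $\nu$. We may therefore apply the lemma to the opening run with $\nu=e^{-s}$ for each $s\ge0$, which gives
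\[
\Pr\big(\Psi^*>73\rho_0+28s/\eta_0\big)\le e^{-s}.
\]
Integrating this tail, $\E\Psi^*\le101\rho_0=101\sqrt{(KT+W^2)\ln(3N)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:burst}}\label{app:burst}
\begin{proof}
\emph{Upper bound.} Since $Q\le T$ and $d_0\ge1$, we have $W\le T$. Fix $w\in\mathcal B_Q$ and a run, with $i=0$ for the opening run and $i=1$ otherwise. Let $q_0=0$ and $q_j=\max\{0,q_{j-1}+F_{I_j}(w)\}$. Each $q_j$ is either zero or the excess of $w$ on an interval, so $0\le q_j\le Q$. Also $F_{I_j}(w)\le q_j-q_{j-1}$. Summation by parts gives
\[
\sum_j\lambda_{j+1}F_{I_j}(w)\le\lambda_{J+1}q_J-\sum_j\delta_jq_{j-1}\le2Q+\frac V4\sum_j\delta_j^2+\frac{JQ^2}V .
\]
We have $H_i\ge W$, $J\le2H_i/W$ and $V\ge E_i\ge3Q\sqrt{H_i/W}$. Therefore $2Q+JQ^2/V\le3Q\sqrt{H_i/W}$. On the event of Lemma~\ref{lem:bandit}, the terms $\frac V4\sum_j\delta_j^2$ cancel, and
\[
\Psi(w)\le73\rho_i+3Q\sqrt{H_i/W}\le E_i\qquad\text{for all }w\in\mathcal B_Q .
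\]

As in the proof of Theorem~\ref{thm:main}(a), with probability at least $1-\nu$ the regret is at most $E_0$ and the violation is at most $4E_0+23LE_1$. By the choice of $W$,
\[
E_0=O\big(\sqrt{KTd_0}+W\sqrt{d_0}+Q\sqrt{T/W}\big)=O(\Gamma).
\]
Finally, $H_1\le2T$ and $d_1=d_0+\ln(4L)\le3Ld_0$, so $E_1\le\sqrt{6L}\,E_0$.

\emph{Lower bound.} Let $m\ge1$ be the largest power of four with $2Qgm^{3/2}\le T$, and set $W=2Q\sqrt m$. Then $gmW\le T$ and $(2m)^g\le T^g\le N$. The comparator of Proposition~\ref{prop:lower} has excess at most $W/(2\sqrt m)=Q$ on every interval, so it lies in $\mathcal B_Q$. By the maximality of $m$, we have $\sqrt m>\frac12(T/(2Qg))^{1/3}$. Hence $W\sqrt g/96=\Omega(Q^{2/3}T^{1/3}g^{1/6})$.
\end{proof}

\end{document}
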